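# A Direct Proof of the Cone Constraint for Group Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions predict the result of deleting training data from derivatives at the fitted model. Koh, Ang, Teo and Liang (2019) showed that, for the loss on the deleted group, the actual effect lies between the predicted effect and an explicit multiple of it, up to terms of order $1/\lambda^3$ in the regularization strength. Their proof combines an error analysis of Newton's method, a third-order expansion, and spectral bounds on two auxiliary matrices. Are these steps needed? We obtain the same constants by inverting one chain of matrix inequalities, which applies directly to the retrained model. The proof uses fewer assumptions and gives an explicit remainder. We also reprove the remaining results of that paper and correct the denominator in two of its auxiliary bounds.

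## 1 Introduction

Influence functions (Hampel, 1974; Koh and Liang, 2017) replace retraining by a linear approximation. When a large group of points is deleted, this approximation can be far off. Koh et al. (2019) found that it nevertheless tends to rank groups correctly and to underestimate their effects.

Their main theoretical result is a *cone constraint* for the self-loss, which is the loss on the deleted points. It consists of their Proposition 3, which compares influence with a one-step Newton approximation, and the resulting bound on the actual effect of retraining. The proof rests on two earlier propositions and three lemmas, which estimate the differences between these three quantities. Can the quantities be compared without computing their differences?

In this paper, we show that they can. The Newton step and the true change in parameters each solve a linear system $Pv=g$, where $g$ is the gradient of the deleted loss. In both cases, $P$ is at least the Hessian of the regularizer and, up to a controlled factor, at most the full Hessian. Inverting these inequalities bounds the linear term $g^\top v$ of the change in self-loss. The quadratic term is nonnegative and at most a multiple of the linear term. These two observations give the cone constraint, and the complete proof is in Appendices B.1 and B.2.

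We then turn to the other results of Koh et al., none of which our main proof uses. Two of their auxiliary estimates are false as printed, so we give counterexamples and prove corrected versions.

## 2 Background and problem setup

Let $\ell_i(\theta)=\ell(x_i,y_i;\theta)$, $i=1,\dots,n$, be convex and twice continuously differentiable on $\mathbb R^d$, and let $\lambda>0$. A vector $w\in\{0,1\}^n$ marks a group of $k=\|w\|_1$ points for deletion. The full and retained risks are

$$L(\theta)=\sum_{i=1}^n\ell_i(\theta)+\frac\lambda2\|\theta\|^2,\qquad R(\theta)=L(\theta)-\sum_{i=1}^n w_i\ell_i(\theta),$$

with minimizers $\theta_0$ and $\theta_1$. Norms are Euclidean for vectors and operator norms for matrices, and $\preceq$ is the positive semidefinite order.

For a twice-differentiable evaluation function $f$, the *actual effect* of the group is

$$\mathcal I^*=f(\theta_1)-f(\theta_0).$$

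We mainly consider the *self-loss* $f=\sum_i w_i\ell_i$ and the *test prediction* $f(\theta)=\theta^\top x_{\rm test}$.

### 2.1 Influence functions and the Newton approximation

Define

$$g=\sum_i w_i\nabla\ell_i(\theta_0),\qquad H=\nabla^2L(\theta_0),\qquad A=\nabla^2R(\theta_0),\qquad B=H-A.$$

The *influence* and the *Newton approximation* are

$$\mathcal I=\nabla f(\theta_0)^\top H^{-1}g,\qquad \mathcal I^{\rm Nt}=f(\theta_0+\Delta)-f(\theta_0),\quad\text{where }\Delta=A^{-1}g.$$

As in Koh et al., $\mathrm{Err}_{f,3}$ denotes the Taylor remainder

$$\mathrm{Err}_{f,3}=\mathcal I^{\rm Nt}-\nabla f(\theta_0)^\top\Delta-\tfrac12\Delta^\top\nabla^2f(\theta_0)\Delta. \tag{1}$$

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme eigenvalues of $H-\lambda I$, and put

$$\kappa=\frac{\sigma_{\max}}{\lambda},\qquad C_{\max}=(1+\kappa)\Big(1+\frac\kappa2\Big)=1+\frac{3\sigma_{\max}}{2\lambda}+\frac{\sigma_{\max}^2}{2\lambda^2}.$$

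Let $C_\ell=\max_i\|\nabla\ell_i(\theta_0)\|$, so that $\|g\|\le kC_\ell$. Finally, let $\mu\ge\lambda$ be any number such that $\nabla^2R\succeq\mu I$ everywhere. The choice $\mu=\lambda$ is always valid.

### 2.2 Relation to prior work

The cone constraint and its constant are due to Koh et al. (2019), and theirs is the only earlier proof of it that we know. The Newton approximation goes back to Pregibon (1981). Guo et al. (2020) bound its gradient residual in terms of the regularizer. Rubinstein and Hopkins (2025b) state the usual error bound in terms of the strong convexity of the retained risk, as we do in Proposition 3(a), and then sharpen it under local assumptions. Other work refines the influence estimate itself (Basu et al., 2020; Rubinstein and Hopkins, 2025a; Heo et al., 2026).

Our tools are standard. Expressing a change in parameters through an averaged Hessian is a familiar step in approximate cross-validation (Giordano et al., 2019; Rad and Maleki, 2020). Comparing Hessians in the semidefinite order is central to self-concordant analysis (Bach, 2010), which Fisher et al. (2022) apply to influence functions. Our contribution is to observe that such a comparison gives the whole cone constraint, for the Newton step and for retraining alike.

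## 3 Theoretical analysis

Section 3.1 states the main result, and Section 3.2 compares its remainder with the one in Koh et al. Sections 3.3 and 3.4 cover their other results. The proofs are in Appendix B.

### 3.1 The cone constraint on self-loss

**Proposition 1.** *Let $f$ be the self-loss.*

*(a) The Newton approximation satisfies*

$$\mathcal I+\mathrm{Err}_{f,3}\le\mathcal I^{\rm Nt}\le C_{\max}\,\mathcal I+\mathrm{Err}_{f,3}.$$

*(b) If each $\nabla^2\ell_i$ is $C_H$-Lipschitz, then the actual effect satisfies*

$$\mathcal I-\eta\le\mathcal I^*\le C_{\max}\,\mathcal I+\frac\eta2,\qquad\text{where }\eta=\frac{nC_H\|g\|^3}{\mu^3}.$$

*In particular, for fixed data and $\lambda\to\infty$,*

$$\mathcal I-O(\lambda^{-3})\le\mathcal I^*\le\Big(1+\frac{3\sigma_{\max}}{2\lambda}\Big)\mathcal I+O(\lambda^{-3}). \tag{2}$$

Part (a) is Proposition 3 of Koh et al., and (2) is the conclusion they draw from it. They also assume that $f$ is Lipschitz and has a bounded third derivative. We use neither assumption, so the squared loss on $\mathbb R^d$ is included.

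The constant $C_{\max}$ cannot be lowered. If the only loss is $\frac\sigma2(\theta-1)^2$ with $\sigma>0$ and we delete it, then

$$\mathcal I^*=\mathcal I^{\rm Nt}=\frac{g^2}{\lambda}+\frac{\sigma g^2}{2\lambda^2}=C_{\max}\,\mathcal I>0.$$

### 3.2 Bounding the remainder

To pass from part (a) to the actual effect, Koh et al. use two estimates from their Propositions 1 and 2:

$$|\mathcal I^*-\mathcal I^{\rm Nt}|\le\frac{nk^2C_fC_HC_\ell^2}{(\sigma_{\min}+\lambda)^3},\qquad |\mathrm{Err}_{f,3}|\le\frac{k^3C_{f,3}C_\ell^3}{6(\sigma_{\min}+\lambda)^3}. \tag{3}$$

Here $C_f$ and $C_{f,3}$ bound the first and third derivatives of $f$. The proofs treat $R$ as $(\sigma_{\min}+\lambda)$-strongly convex. However, $\sigma_{\min}$ is measured at one point and includes the curvature of the deleted losses. Appendix A shows that both estimates in (3) can fail, and so can the explicit upper bound on $\mathcal I^*$ that they would imply.

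Replacing $\sigma_{\min}+\lambda$ by $\mu$ repairs (3) and leaves (2) unchanged. For the self-loss we have $\|g\|\le\min(C_f,kC_\ell)$, so $\eta$ is at most the first repaired bound alone. The direct proof therefore loses nothing in the remainder.

On the underestimation side, a short additional argument recovers even the original denominator.

**Proposition 2.** *Under the assumptions of Proposition 1(b),*

$$\mathcal I^*\ge\mathcal I-\frac{nC_H\|g\|^3}{(\sigma_{\min}+\lambda)^3}.$$

### 3.3 Characterizing the Newton approximation

The next statement contains Propositions 1 and 2 of Koh et al., with the corrected denominator. Taking $f$ to be linear in part (b) gives their Corollary 1.

**Proposition 3.** *(a) If $f$ is $C_f$-Lipschitz and each $\nabla^2\ell_i$ is $C_H$-Lipschitz, then*

$$|\mathcal I^*-\mathcal I^{\rm Nt}|\le\frac{nC_fC_H\|g\|^2}{2\mu^3}.$$

*(b) The matrix $D=(I-H^{-1/2}BH^{-1/2})^{-1}-I$ satisfies $0\preceq D\preceq\kappa I$, and*

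$$\mathcal I^{\rm Nt}-\mathcal I=\nabla f(\theta_0)^\top H^{-1/2}DH^{-1/2}g+\tfrac12\Delta^\top\nabla^2f(\theta_0)\Delta+\mathrm{Err}_{f,3}.$$

*If the third derivative of $f$ has norm at most $C_{f,3}$ everywhere, then $|\mathrm{Err}_{f,3}|\le C_{f,3}\|g\|^3/(6\mu^3)$.*

### 3.4 The cone constraint on a test point

For test predictions, Proposition 4 of Koh et al. gives a cone when all the deleted points coincide. We recover it unchanged.

**Proposition 4.** *Let $\ell(x,y;\theta)=\phi(y\theta^\top x)$ with $y\in\{-1,1\}$, and let $f$ be the test prediction. If the group consists of $k$ copies of $(x,y)$, then*

$$\mathcal I^{\rm Nt}=\frac{\mathcal I}{1-h},\qquad h=k\,\phi''(y\theta_0^\top x)\,x^\top H^{-1}x,\qquad 1\le\frac1{1-h}\le1+\kappa.$$

## 4 Discussion

The proof explains the two factors of $C_{\max}$. Deleting a group can lower the curvature of the risk by a factor of at most $1+\kappa$, which lengthens the step. The curvature of the deleted loss then raises the cost of that step by a factor of at most $1+\kappa/2$.

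It also shows why the self-loss is special. Its gradient is the same vector $g$ that drives the step, so the linear term is a quadratic form $g^\top P^{-1}g$ and respects the semidefinite order. A test prediction gives $x_{\rm test}^\top P^{-1}g$, which need not.

Our argument does not explain the tight correlations that Koh et al. observe at small $\lambda$. Since $C_{\max}$ is attained, a narrower cone would require further assumptions on the data or the groups.

## A Counterexamples

Both examples have $d=1$, $n=2$, $w=(1,0)$, and $f=\ell_1$. The losses are smooth and convex with bounded first and third derivatives, so they satisfy the assumptions of Koh et al.

**The Newton error.** Take the logistic losses $\ell_1(\theta)=\log(1+e^\theta)$ and $\ell_2(\theta)=\log(1+e^{-\theta})$. Then $\theta_0=0$ and $\sigma_{\min}=C_\ell=1/2$, and we may take $C_f=C_H=1$. The first bound in (3) is therefore at most $4$ for every $\lambda$.

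The Newton step is $\Delta=\frac{1/2}{1/4+\lambda}<2$, so $\mathcal I^{\rm Nt}<2$. The retrained parameter solves $\lambda\theta_1(1+e^{\theta_1})=1$. As $\lambda\to0$, we get $\theta_1\to\infty$ and $\mathcal I^*\to\infty$, which violates the bound.

**The Taylor remainder and the upper bound.** Let $p(\theta)=\log(1+e^{\theta-1})$ and

$$\psi(\theta)=\frac{p(\theta)-p(0)-p'(0)\theta}{p''(0)}.$$

Then $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. Since $\psi''$ is strictly increasing on $[0,1]$, we have $\psi(1)>1/2$.

Take $\lambda=1$, $\ell_1(\theta)=\theta+t\psi(\theta)$, and $\ell_2(\theta)=-\theta$, with $t>0$. Then $\theta_0=0$, $g=C_\ell=\Delta=\theta_1=1$, and $\sigma_{\min}=\sigma_{\max}=t$. Hence $C_{\max}\mathcal I=1+t/2$ and

$$\mathrm{Err}_{f,3}=\mathcal I^*-C_{\max}\,\mathcal I=t\big(\psi(1)-\tfrac12\big).$$

This diverges as $t\to\infty$. But $C_f$, $C_H$, and $C_{f,3}$ are $O(t)$, so both right-hand sides in (3) tend to zero.

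## B Proofs

### B.1 Notation

Let $\delta=\theta_1-\theta_0$ and $M=\int_0^1\nabla^2R(\theta_0+t\delta)\,dt\succeq\mu I$. Since $\nabla R(\theta_1)=0$ and $\nabla R(\theta_0)=-g$, the fundamental theorem of calculus gives

$$M\delta=g,\qquad\text{and so}\qquad\|\delta\|\le\|g\|/\mu. \tag{4}$$

Write $K(\theta)=\sum_i\nabla^2\ell_i(\theta)$. By convexity, the sum over any subset of the indices lies between $0$ and $K(\theta)$. In particular,

$$\mu I\preceq A\preceq H,\qquad 0\preceq B\preceq\sigma_{\max}I. \tag{5}$$

Recall also that inversion reverses the order of positive definite matrices, because $u^\top P^{-1}u=\max_z\,(2u^\top z-z^\top Pz)$.

### B.2 The cone constraint on self-loss

For the self-loss, $\nabla f(\theta_0)=g$, $\nabla^2f(\theta_0)=B$, and $\mathcal I=g^\top H^{-1}g\le\|g\|^2/\mu$.

**Lemma 1.** *Let $\varepsilon\ge0$, and let $P$ and $N$ be symmetric with $\mu I\preceq P\preceq(1+\varepsilon)H$ and $0\preceq N\preceq(\sigma_{\max}+\varepsilon\mu)I$. If $Pv=g$, then*

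$$\frac{\mathcal I}{1+\varepsilon}\le g^\top v+\tfrac12v^\top Nv\le C_{\max}\,\mathcal I+\frac{\varepsilon\|g\|^2}{2\mu}.$$

*Proof.* Put $s=g^\top v=g^\top P^{-1}g=v^\top Pv$. Since $H\preceq(1+\kappa)\lambda I$ and $\lambda\le\mu$,

$$\frac{H}{1+\kappa}\preceq\mu I\preceq P\preceq(1+\varepsilon)H. \tag{6}$$

Inverting this chain and evaluating at $g$ gives

$$\frac{\mathcal I}{1+\varepsilon}\le s\le\frac{\|g\|^2}{\mu}\le(1+\kappa)\,\mathcal I.$$

Since $0\preceq N\preceq(\kappa+\varepsilon)P$, the quantity to be bounded lies between $s$ and $(1+\kappa/2)s+\varepsilon s/2$. ∎

**Proposition 1 (restated).** *For the self-loss, (a) $\mathcal I\le\mathcal I^{\rm Nt}-\mathrm{Err}_{f,3}\le C_{\max}\mathcal I$. (b) If the Hessians are $C_H$-Lipschitz, then $\mathcal I-\eta\le\mathcal I^*\le C_{\max}\mathcal I+\eta/2$, and (2) holds.*

*Proof.* (a) By (1) and (5), this is Lemma 1 with $(P,N,v,\varepsilon)=(A,B,\Delta,0)$.

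(b) Put $\varepsilon=nC_H\|g\|/\mu^2$, so that $\eta=\varepsilon\|g\|^2/\mu$. By Taylor's theorem,

$$\mathcal I^*=g^\top\delta+\tfrac12\delta^\top N\delta,$$

where $N$ is the Hessian of $f$ at a point of the segment from $\theta_0$ to $\theta_1$. On this segment, (4) and the Lipschitz assumption give $K(\theta)\preceq K(\theta_0)+\varepsilon\mu I$. Therefore

$$M\preceq H+\varepsilon\mu I\preceq(1+\varepsilon)H,\qquad 0\preceq N\preceq(\sigma_{\max}+\varepsilon\mu)I.$$

Apply Lemma 1 with $P=M$ and $v=\delta$, and note that $\mathcal I/(1+\varepsilon)\ge\mathcal I-\varepsilon\mathcal I\ge\mathcal I-\eta$.

For (2), take $\mu=\lambda$. Strong convexity gives $\|\theta_0\|\le\|\sum_i\nabla\ell_i(0)\|/\lambda$, so $g$ and $\sigma_{\max}$ stay bounded as $\lambda\to\infty$. Hence both $\eta$ and $\kappa^2\mathcal I\le\sigma_{\max}^2\|g\|^2/\lambda^3$ are $O(\lambda^{-3})$. ∎

### B.3 Bounding the remainder

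*Proof of Proposition 2.* Put $m=\sigma_{\min}+\lambda$, $E=nC_H\|g\|^3/m^3$, and $r=\sqrt2\,\|g\|/m$. Then $H\succeq mI$ and $\mathcal I\le\|g\|^2/m$. We must show that $\mathcal I^*\ge\mathcal I-E$.

Suppose first that $\|\delta\|\le r$. Integrating the Lipschitz bound along the segment gives $M\preceq H+\frac12nC_Hr\,I\preceq(1+\varepsilon)H$, where $\varepsilon=nC_Hr/(2m)$. By convexity of $f$,

$$\mathcal I^*\ge g^\top\delta=g^\top M^{-1}g\ge\frac{\mathcal I}{1+\varepsilon}\ge\mathcal I-\frac{\varepsilon\|g\|^2}{m}=\mathcal I-\frac{E}{\sqrt2}.$$

Now suppose that $\|\delta\|>r$. Since $f=L-R$ and $R(\theta_1)\le R(\theta_0)$, we have $\mathcal I^*\ge L(\theta_1)-L(\theta_0)$. The convex function $L$ is nondecreasing along rays from its minimizer $\theta_0$, and its Hessian is $nC_H$-Lipschitz. Thus

$$\mathcal I^*\ge L\Big(\theta_0+\frac{r\delta}{\|\delta\|}\Big)-L(\theta_0)\ge\frac{mr^2}{2}-\frac{nC_Hr^3}{6}\ge\mathcal I-\frac{\sqrt2}{3}E.\qquad∎$$

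### B.4 Characterizing the Newton approximation

*Proof of Proposition 3.* (a) By (4), $A(\Delta-\delta)=(M-A)\delta$. Since $\|M-A\|\le nC_H\|\delta\|/2$ and $A\succeq\mu I$,

$$\|\Delta-\delta\|\le\frac{nC_H\|\delta\|^2}{2\mu}\le\frac{nC_H\|g\|^2}{2\mu^3}.$$

Multiplying by $C_f$ gives the claim.

(b) Since $B=H-A$, we have $D=H^{1/2}(A^{-1}-H^{-1})H^{1/2}$, so the identity is a rearrangement of (1). Inverting (6) with $P=A$ and $\varepsilon=0$ gives $0\preceq A^{-1}-H^{-1}\preceq\kappa H^{-1}$, that is, $0\preceq D\preceq\kappa I$. The last claim follows from Taylor's theorem and $\|\Delta\|\le\|g\|/\mu$. ∎

### B.5 The cone constraint on a test point

*Proof of Proposition 4.* The case $x=0$ is trivial. Otherwise, put $z=H^{-1}x$. Since $B=k\phi''(y\theta_0^\top x)\,xx^\top$,

$$Az=x-Bz=(1-h)x=(1-h)Hz.$$

Hence $1-h=z^\top Az/z^\top Hz$, which lies in $[1/(1+\kappa),\,1]$ by (6) with $P=A$ and $\varepsilon=0$. The same equation gives $A^{-1}x=H^{-1}x/(1-h)$. Because $g$ is a multiple of $x$, it follows that $\Delta=H^{-1}g/(1-h)$. Taking the inner product with $x_{\rm test}$ finishes the proof. ∎
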